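# ON CHOOSING AN OPTIMAL TECHNOLOGY WITH THE HELP OF SUBSIDIES

Claude

*Autonomous unpublished manuscript*

Weitzman showed that activity iteration, in which departments simultaneously adopt cheaper activities, ends at a least cost technology when the activities are finite in number. It can take exponentially many iterations. Here the method is altered in two respects: prices are computed net of a subsidy, and new activities are phased in gradually. The plan holds one averaged activity per department, and past reports are not stored.

Suppose that no activity uses more than one unit of inputs in total, as in a discounted Markov decision process, and that initial unit costs are at most one. Then all $n$ unit costs come within $\varepsilon$ of the optimum in $O(n^2\log(nH/\varepsilon))$ iterations. Here $H$ bounds gross output per unit of final demand in the initial technology and in an optimal one. The bound holds whichever departments report, whichever profitable activities they choose, and however many activities exist.

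For arbitrary non-negative input coefficients and positive optimal prices, a staged version needs $n^2$ iterations up to logarithmic factors. Every deterministic procedure guided by common price announcements needs at least $(n-1)/2$.

## 1. The Basic Model

We use the production system of Weitzman [19]. There are $n$ commodities, and department $j$ is responsible for commodity $j$. It has a non-empty set $Y_j$ of activities, which may be infinite. An activity is a pair $(c,a)$, where $c\ge0$ is the direct cost and the column vector $a\ge0$ lists the inputs used per unit of output. A purchase has $a=0$.

A "technology" assigns to each department a convex combination of finitely many of its activities. It is "pure" if each department uses just one. It is described by a row vector $c$ of direct costs and a matrix $P$ whose column $P_j$ lists the inputs of department $j$. It is "productive" if $(I-P)^{-1}$ exists and is non-negative. Its prices, or unit costs, are then $p=c(I-P)^{-1}$.

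We assume that some productive technology is "optimal," meaning that its prices $\pi^*$ are no higher than those of any productive technology. For finite systems this follows from the assumptions of [19]. The center knows one productive technology and learns about others only from the departments.

An activity of department $j$ is "profitable" at prices $\pi$ if $c+\pi a<\pi_j$. In one "iteration" the center announces prices, and some departments each report one profitable activity. We require only that some report be made whenever a profitable activity exists. Any way of choosing the reports is called a "reporting rule." An iteration without reports is "quiet."

Theorem 4 of [19] says that, in a finite system, adopting the reported activities preserves productivity, lowers costs and eventually ends at an optimum, under every reporting rule. Our aim is to keep this freedom and to replace finiteness by a polynomial bound that does not involve the number of activities.

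Theorem 1 does so for "normalized" systems, those in which every activity satisfies $\sum_i a_i\le1$. Theorem 2 removes this restriction when $\pi^*>0$, at the cost of further logarithmic factors. Theorem 3 gives a lower bound. All bounds count iterations, and arithmetic is exact.

Vector inequalities, maxima and minima are taken component by component, as is the product $u\times v$. We write $v^+=\max(v,0)$. The symbol $1$ also denotes a vector of ones, $e_j$ is the $j$th unit column vector, and $e_0=0$. Logarithms are natural unless a base is shown.

## 2. The Primal Problem

Given a final demand $d>0$, a productive technology has gross outputs and total cost

$$x=(I-P)^{-1}d,\qquad C=cx=pd .$$

The primal problem is to minimize $C$.

We shall distinguish the "plan," from which the announced prices are derived, from the "operating technology," which is actually in use. The following rule transfers gains from the first to the second.¹

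Lemma 1: Let two productive technologies have prices $p$ and $p'$. "Merge" them by giving department $j$ its activity from the second if $p'_j<p_j$, and from the first otherwise. The result is productive, and its prices are at most $\min(p,p')$.

Proof: Let $t=1(I-P)^{-1}$ and $t'=1(I-P')^{-1}$, and choose $K\ge1$ with $t\le Kt'$. Raise the direct costs of the first technology by $\alpha>0$ and those of the second by $K\alpha$. Put

$$v=\min(p+\alpha t,\;p'+\alpha Kt').$$

For small $\alpha$, the minimum in component $j$ is attained by the technology from which department $j$ takes its activity. The merged technology $(c'',P'')$ therefore satisfies $v\ge c''+\alpha1+vP''$. By the Appendix it is productive, with prices at most $v$. Now let $\alpha\to0$.

¹ In dynamic programming this rule is known as policy switching [3].

## 3. The Dual Problem

A vector $\pi\ge0$ is "dual feasible" if no activity is profitable at $\pi$, that is, if

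$$\pi_j\le\inf\{c+\pi a\mid (c,a)\in Y_j\},\qquad j=1,\dots,n. \tag{1}$$

The dual problem is to maximize $\pi d$ subject to (1). Requiring equality in (1) gives the extremal equations of [19].

Lemma 2: A dual feasible vector is at most the price vector of any productive technology. The supremum of any non-empty family of dual feasible vectors is dual feasible.

Proof: Averaging the inequalities (1) gives $\pi\le c+\pi P$. Multiplying $\pi(I-P)\le c$ by $(I-P)^{-1}$ gives $\pi\le p$. In particular the supremum $\bar\pi$ of a family is finite. Each member satisfies $\pi_j\le c+\pi a\le c+\bar\pi a$ for all $(c,a)\in Y_j$, and so $\bar\pi$ satisfies (1).

A quiet iteration thus certifies a lower bound on all unit costs.

## 4. A Derived Network

In this section the system is normalized. For an input vector $a$ put $a_0=1-\sum_{i\ge1}a_i\ge0$, and define $P_{0j}$ in the same way. Index $0$ stands for the world outside the system. Let

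$$E_j(a)=\sum_{i=0}^n a_i(e_j-e_i)(e_j-e_i)^T .$$

This matrix is positive semidefinite and is an affine function of $a$.

Fix a productive plan and a demand $d>0$. Put $X=\operatorname{diag}(x)$, $D=\operatorname{diag}(d)$ and $L=(I-P)X$. Expanding the quadratic forms and using $x=Px+d$ gives

$$S:=L+L^T=D+\sum_j x_jE_j(P_j). \tag{2}$$

Thus $S$ is positive definite. It describes an electrical network on the nodes $0,\dots,n$ whose conductances are the deliveries made under the plan. The effective resistance between $i$ and $j$ is

$$R_{ij}=(e_j-e_i)^TS^{-1}(e_j-e_i).$$

It is large when the two departments are only weakly linked by trade. For an activity of department $j$ define

$$r_j(a)=\sum_{i=0}^n a_iR_{ij}=\operatorname{tr}\big(S^{-1}E_j(a)\big),$$

and for the plan itself put $w_j=x_jr_j(P_j)\ge0$. By (2),²

$$\sum_j w_j=n-\operatorname{tr}(S^{-1}D)\le n. \tag{3}$$

If every direct cost is at least $\eta>0$, then $\operatorname{tr}S\le2\sum_jx_j\le2C/\eta$. Together with (2) this gives

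$$\sum_j\log d_j\;\le\;\log\det S\;\le\; n\log\frac{2C}{n\eta}. \tag{4}$$

The next lemma shows that $r_j(a)$ bounds the proportional disturbance that a new activity causes in every department.

Lemma 3: For every activity $(c,a)$ of department $j$,

$$\|L^{-1}(e_j-a)\|_\infty\le2r_j(a).$$

Proof: Since $e_j-a=\sum_{i=0}^na_i(e_j-e_i)$, it suffices to show that $u=L^{-1}(e_j-e_i)$ satisfies $\|u\|_\infty\le2R_{ij}$ for $i\ne j$. Put $u_0=0$.

Define a flow on the nodes $0,\dots,n$ by $f_{kl}=P_{kl}x_l$ for $l\ge1$, and $f_{k0}=d_k$ for $k\ge1$, with $f_{00}=0$. At each node $k\ge1$ both inflow and outflow equal $x_k$. Hence the flow is balanced at node $0$ too. Its support is connected because $d>0$, and a connected balanced flow has strongly connected support.

Consider the numbers

$$g_k=\sum_{l=0}^n f_{kl}(u_k-u_l),\qquad k=0,\dots,n .$$

They sum to zero by balance, and $g_k=(Lu)_k$ for $k\ge1$. Therefore $g_j=1$, $g_i=-1$, and all the others vanish.

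Suppose that $u$ did not attain its maximum at $j$. At any maximizing node $k$ we would have $g_k\le0$, so every successor of $k$ would also be maximizing. By strong connectivity $j$ would be maximizing, a contradiction. In the same way $u$ attains its minimum at $i$. Since $u_0=0$, we obtain $\|u\|_\infty\le u_j-u_i$.

Finally, $u_j-u_i=u^TLu=\tfrac12u^TSu$. The Cauchy–Schwarz inequality gives

$$(u_j-u_i)^2\le R_{ij}\,u^TSu=2R_{ij}(u_j-u_i),$$

which completes the proof.

² Equation (3) is a form of Foster's theorem [6]. Comparison of a balanced directed network with its symmetrization is a standard tool in the study of directed Laplacians [4].

## 5. Solving the Extremal Equations

### 1. Activity Iteration and Its Successors

When every department adopts its cheapest activity, activity iteration is Howard's policy iteration [10]. With $k$ activities per department it takes $O(k^n/n)$ iterations [16], [9]. It can take exponentially many [5], even when each activity has a single input [22].

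In a discounted system with $m$ activities and horizon $H\ge2$, it takes $O(mH\log H)$ iterations [21], [7], [17], and it reduces the error by a factor $\varepsilon$ in $O(H\log(1/\varepsilon))$. The bounds for damped and mirror descent variants [13], [1], [12] also grow at least linearly in $H$. A simultaneous switching rule whose bound is independent of $H$ has recently been given for single-input systems [23].

To my knowledge, no published method of this kind has a bound that is polynomial in $n$ and $\log H$ for general inputs and for every reporting rule. Theorem 1 supplies one.

Polynomial methods of other kinds are known. Interior point methods [2] work with the complete list of activities. Malinvaud's procedure [15] accumulates the reports, and cutting plane methods [18], [11] retain a collection of separate reports and choose prices central to it. The latter need only $O(n)$ reports times a logarithm, and the present method does not improve on that count. The improvement is for procedures of Weitzman's type, in which the plan is a single technology that each reporting department revises in its own column.³

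³ The closest earlier idea known to me is the method of simplices of Yamnitsky and Levin [20]. It absorbs each cut into a simplex and needs on the order of $n^3$ iterations times a logarithm. The network of Section 4 is what permits $n^2$ here. Gradual adoption of new actions is due to Kakade and Langford [13], and rewards for spreading occupancy are used in [8]. Log-determinant potentials of the type used below appear in [18] and [14]. For a recent polynomial method for stochastic games, see [24].

### 2. Subsidized Activity Iteration

Let the system be normalized, and fix $d>0$ and $\mu>0$. Given a productive plan, the center credits department $j$ with a subsidy $\mu w_j$, spread over its gross output. The subsidized prices $\sigma$ solve

$$\sigma_j=c_j+\sigma P_j-\mu w_j/x_j . \tag{5}$$

If $p$ is the price vector of the plan, then (3) gives

$$p\ge\sigma,\qquad (p-\sigma)d=\mu\sum_jw_j\le n\mu . \tag{6}$$

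The center announces $\sigma^+$. Departments test their activities at these prices in the ordinary way, with no subsidy.

Suppose that the departments in a non-empty set $J$ report activities $(\tilde c_j,a^j)$. A profitable activity cannot have $a^j=e_j$, so $r_j(a^j)>0$. The center sets

$$\lambda_j=\frac1{18\,n\,|J|\,r_j(a^j)}\quad(j\in J),\qquad \rho=L^{-1}\sum_{j\in J}\lambda_j(e_j-a^j). \tag{7}$$

In the revised plan, each department $k$ runs its old activity at level $(1-\rho_k)x_k$. If $k\in J$, it also runs the reported activity at level $\lambda_k$, and the weighted average of the two becomes its new activity. We call this a "revision."

Lemma 4: A revision yields a productive plan and lowers $C/\mu-\log\det S$ by at least $1/(36n)$.

Proof: Put

$$\tau=\sum_{j\in J}\lambda_jr_j(a^j)=\frac1{18n}.$$

By Lemma 3, $\|\rho\|_\infty\le2\tau<1$, so all the new levels are positive. The new net output is

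$$d-L\rho+\sum_{j\in J}\lambda_j(e_j-a^j)=d .$$

Hence the revised plan is productive, and these levels make up its gross outputs.

We first bound the change in cost. For $j\in J$ we have $\sigma_j^+>\tilde c_j+\sigma^+a^j\ge0$. It follows that $\sigma_j=\sigma_j^+$ and that $\tilde c_j\le\sigma(e_j-a^j)$. By (5),

$$\sum_k\rho_kx_kc_k=\sigma L\rho+\mu\sum_kw_k\rho_k .$$

Using (7), we obtain

$$\Delta C=\sum_{j\in J}\lambda_j\tilde c_j-\sum_k\rho_kx_kc_k\le-\mu\sum_kw_k\rho_k . \tag{8}$$

We next bound the change in the determinant. Since $E_j$ is affine, (2) shows that the new matrix is $S^{1/2}(I+M_1-M_2)S^{1/2}$, where

$$M_1=S^{-1/2}\Big(\sum_{j\in J}\lambda_jE_j(a^j)\Big)S^{-1/2},\qquad M_2=S^{-1/2}\Big(\sum_k\rho_kx_kE_k(P_k)\Big)S^{-1/2}.$$

The matrix $M_1$ is positive semidefinite with trace $\tau$, so its Frobenius norm is at most $\tau$. The matrix $M_2$ has trace $\sum_kw_k\rho_k$. By (2) its eigenvalues lie in $[-2\tau,2\tau]$, so its Frobenius norm is at most $2\tau\sqrt n$.

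Consequently the eigenvalues of $M_1-M_2$ exceed $-\tfrac12$, and their squares sum to at most $\tau^2(1+2\sqrt n)^2\le9n\tau^2$. Since $\log(1+t)\ge t-t^2$ for $t\ge-\tfrac12$,

$$\Delta\log\det S\ge\tau-\sum_kw_k\rho_k-9n\tau^2 . \tag{9}$$

Divide (8) by $\mu$ and subtract (9). The sums $\sum_k w_k\rho_k$ cancel, leaving

$$\Delta(C/\mu-\log\det S)\le-\tau+9n\tau^2=-\frac1{36n},$$

as required.

The complete procedure takes an accuracy $\varepsilon$ and the bound $H$ of Theorem 1 below. For planning purposes, every direct cost is raised by a surcharge $\eta=\varepsilon/(2H)$, which the departments include in their tests. We take $d=1$ and begin with $\mu=1$. The given technology is both the first plan and the first operating technology. Each iteration proceeds as follows.

1. Announce $\sigma^+$.
2. If there are reports, revise the plan. Then merge the operating technology with the revised plan by Lemma 1, using their prices without surcharge.
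3. If the iteration is quiet and $\mu\le\varepsilon/(2n)$, stop. If it is quiet and $\mu$ is larger, halve $\mu$.

Theorem 1: Let the system be normalized, and let the initial technology be productive with prices at most $1$. Let $H\ge1$ bound the column sums of $(I-P)^{-1}$ for the initial technology and for some optimal technology. Let $0<\varepsilon\le1$ and $K=\lceil\log_2(2n/\varepsilon)\rceil$. Under every reporting rule the following statements hold.

(a) Every plan and every operating technology is productive.

(b) No operating price ever rises. A department's price falls strictly whenever its operating activity changes.

(c) When the procedure stops, the operating prices are at most $\pi^*+\varepsilon1$.

(d) The procedure stops within

$$36n^2\Big(2+K+\log\frac{8H}{\varepsilon}\Big)+K+1$$

iterations.

Proof: Parts (a) and (b) follow from Lemmas 4 and 1. In the rest of the proof, $c$, $p$ and $C$ include the surcharge.

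With the surcharge, the optimal technology of the hypothesis has prices at most $\pi^*+\eta H1=\pi^*+\tfrac12\varepsilon1$. At the last iteration $\sigma^+$ is dual feasible, so it obeys the same bound by Lemma 2. By (6),

$$p\le\sigma+n\mu1\le\pi^*+\varepsilon1 .$$

The operating prices are no higher than $p$. This proves (c).

Let $C^*$ be the infimum of $C$ over all productive technologies, and put

$$\Phi=(C-C^*)/\mu-\log\det S .$$

Initially $0\le C^*\le C\le n(1+\eta H)\le2n$. By (4), the initial value of $\Phi$ is at most $2n$.

Each revision lowers $\Phi$ by at least $1/(36n)$. At a quiet iteration, Lemma 2 and (6) give $C^*\ge\sigma d\ge C-n\mu$. Halving $\mu$ therefore raises $\Phi$ by at most $n$, and this happens at most $K$ times.

It remains to bound $\Phi$ from below. Write $g=(C-C^*)/(n\mu)\ge0$. Since $\mu\le1$, we have $C\le n(2+g)$. By (4),

$$\Phi\ge n\Big(g-\log(2+g)-\log\frac2\eta\Big)\ge-n\log\frac4\eta=-n\log\frac{8H}\varepsilon .$$

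The number of revisions is thus at most $36n^2(2+K+\log(8H/\varepsilon))$. There are at most $K+1$ quiet iterations, and (d) follows.

The departments have the same task as under activity iteration: they look for an activity that pays at the announced prices. The center inverts one more matrix, $S$, and uses $O(n^3)$ arithmetic operations per iteration. Its announcement depends only on the current plan and on $\mu$.

The subsidy lowers the prices of thinly traded commodities. Activities that use them can then be reported before they would pay at true costs. Lemma 4 shows that any such report reduces the combined measure of cost and weak linkage by a fixed amount.

### 3. Arbitrary Input Coefficients

We now drop normalization. The center will maintain a dual feasible price floor and describe each activity by its cost shares at that floor. Cost shares sum to at most one, so Lemma 4 applies to them. The intermediate plans in this version are auxiliary, and a technology of the original system is formed at the end.

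Theorem 2: Let the input coefficients be arbitrary and non-negative, and suppose that $\pi^*>0$. Let the initial productive technology have prices $p^0$, and let $P^*$ be the matrix of an optimal technology. Suppose that the center knows numbers $\kappa,H\ge1$ with

$$p^0\le\kappa\pi^*,\qquad \pi^*(I-P^*)^{-1}\le H\pi^* .$$

For $0<\varepsilon\le1$ and every reporting rule, the staged procedure described below finds a productive technology with prices at most $\min(p^0,(1+\varepsilon)\pi^*)$ in

$$O\Big(n^2\log(2n)\,\log^2\frac{2n\kappa H}{\varepsilon}\Big)$$

iterations. It stores a bounded number of averaged activities per department.

Proof: Put $\theta=\varepsilon/(4\kappa H)$, and add a surcharge $\theta p_j^0$ to every direct cost of department $j$. Costs and dual feasibility will refer to this surcharged system. Let $\bar q$ be the supremum of its dual feasible vectors. By Lemma 2, $\bar q$ is dual feasible and

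$$\bar q\le\pi^*+\theta p^0(I-P^*)^{-1}\le(1+\varepsilon/4)\pi^*\le\tfrac54p^0 . \tag{10}$$

*The stages.* Stage $t=0,1,\dots$ begins with a floor $q>0$ and the number $R=(3/4)^t\cdot3/\theta$. They satisfy

$$\bar q\le(1+R)q,\qquad c+qa-q_j\ge2^{-t-1}\theta p^0_j\quad\text{for all }j\text{ and }(c,a)\in Y_j . \tag{11}$$

For $t=0$ we take $q=\theta p^0/2$. The last stage $T$ is the first with $R\le\varepsilon/8$. Thus $T=O(\log(1/\theta))$.

Within a stage, associate with each $(c,a)\in Y_j$ the auxiliary activity $(s,\hat a)$ given by

$$s=\frac{c+qa-q_j}{q_j},\qquad \hat a_i=\frac{q_ia_i}{c+qa}.$$

For every row vector $\varphi$,

$$\frac{c+\big(q\times(1+\varphi)\big)a}{q_j}=(1+s)(1+\varphi\hat a). \tag{12}$$

Give each department, in addition, an auxiliary purchase at price $h=2\min(R,1)$. The auxiliary system is normalized. By (10), (11) and the choice of $T$, all its direct costs are at least $\eta=2^{-T-2}\theta$. Put $\delta=h/20$.

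*The runs within a stage.* Begin with $B=\{1,\dots,n\}$. As long as $B$ is non-empty, perform the following run.

Set $d_j=1$ for $j\in B$ and $d_j=1/n$ otherwise, and fix $\mu=\delta|B|/(2n)$. Start from the auxiliary plan in which everything is purchased. At each iteration compute $\sigma$ for the auxiliary plan and announce the prices $q\times(1+\sigma^+)$.

By (12), a reported activity satisfies

$$1+\sigma_j^+>(1+s)(1+\sigma^+\hat a)\ge1+s+\sigma^+\hat a .$$

Its auxiliary image is therefore profitable at $\sigma^+$, and we use these images to revise the plan. The run ends at the first quiet iteration.

At the start of a run $C\le2h|B|$, so by (4),

$$C/\mu-\log\det S\le80n+n\log n .$$

Writing $z=C/(n\mu)$ and using $\mu\le1$, we have at all times

$$C/\mu-\log\det S\ge n\big(z-\log z-\log(2\mu/\eta)\big)\ge-n\log(2/\eta).$$

By Lemma 4, the run has $O(n^2\log(n/\theta))$ iterations.

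At its end $q\times(1+\sigma^+)$ is dual feasible. If $\psi$ is the price vector of the auxiliary plan, then (6) gives

$$\sum_{j\in B}(\psi_j-\sigma_j)\le\delta|B|/2 ,$$

with non-negative terms. Remove from $B$ every $j$ with $\psi_j-\sigma_j\le\delta$. At least half of $B$ is removed, so a stage has at most $1+\log_2n$ runs.

As the runs end, merge their final plans by Lemma 1, and let $\hat\psi$ be the price vector of the result. Let $f$ be the maximum of their final vectors $\sigma^+$. By Lemma 2, $q\times(1+f)$ is dual feasible. Every index eventually leaves $B$, so

$$\hat\psi\le f+\delta1 . \tag{13}$$

*Raising the floor.* Define $y$ by $\bar q=q\times(1+y)$. Then $0\le f\le y\le R1$. Since $\bar q$ is dual feasible, (12) gives

$$y_j\le s+(1+s)\,y\hat a\le(1+R)s+y\hat a .$$

Also $y_j/(1+R)\le h$. Hence $y/(1+R)$ is dual feasible for the auxiliary system. Lemma 2 and (13) now give

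$$f\ge\frac{y}{1+R}-\delta1 .$$

The next floor is $q'=q\times(1+f/2)$. It is the midpoint of $q$ and a dual feasible vector, so the second condition of (11) holds at the next stage. For the first condition,

$$\frac{\bar q_j}{q'_j}=\frac{1+y_j}{1+f_j/2}\le\Big(1+\frac\delta2\Big)\frac{1+y_j}{1+y_j/(2+2R)} .$$

The last fraction increases with $y_j$. At $y_j=R$ it equals $1+R(1+2R)/(2+3R)$, which is at most $1+2R/3$. Since $\delta=\min(R,1)/10$,

$$\frac{\bar q_j}{q'_j}\le1+\frac{2R}3+\frac R{20}+\frac R{30}=1+\frac{3R}4 .$$

Thus (11) is maintained.

*The final technology.* In the last stage, (13) gives $\hat\psi_j\le1.1R$ for all $j$. This is less than both $h$ and $\tfrac12$.

In the merged plan, $\hat\psi_j$ is a weighted average of $h$ and of the numbers $s+\hat\psi\hat a$ belonging to reported activities. Because $\hat\psi_j<h$, the purchase has weight less than one. Delete it and rescale the other weights to sum to one. The resulting average of $s+\hat\psi\hat a$ is at most $\hat\psi_j$.

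Combine the original activities with these same weights, obtaining a technology $(c,P)$. Put $v=q\times(1+2\hat\psi)$. Since $2\hat\psi\hat a\le1$,

$$(1+s)(1+2\hat\psi\hat a)\le1+2(s+\hat\psi\hat a).$$

Averaging this inequality and using (12) gives $c+vP\le v$. As $c>0$, the technology is productive. By (10), its prices are at most

$$v\le(1+2.2R)\bar q\le(1+0.275\varepsilon)(1+0.25\varepsilon)\pi^*\le(1+\varepsilon)\pi^* .$$

Remove the surcharge and merge this technology with the initial one.

To form it, the center need only carry, alongside each auxiliary average, the weight of the purchase and the corresponding weighted sum of original activities. The iteration bound is the product of the number of stages, the number of runs per stage and the length of a run.

### 4. A Limit on Price Guidance

Dependence on a power of $n$ cannot be avoided by a deterministic procedure, even if every department always reports its cheapest activity.

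Theorem 3: Consider a deterministic procedure that learns about the system only by announcing a common price vector and receiving a cheapest activity from every department. Suppose that it always outputs a productive technology with prices at most $\pi^*+\tfrac14\cdot1$. Then it needs at least $(n-1)/2$ iterations on some finite system satisfying the hypotheses of Theorem 1 with $H=n$.

Proof: Put $\delta=1/(2n)$. Every commodity can be purchased at price $1$, and these purchases form the initial technology. The commodities will be divided into "decoys" and a chain $t_1,t_2,\dots$. The further activities are the following.

- Any department can make its product from one unit of any decoy, at direct cost $\delta$.
- Commodity $t_1$ can be purchased for $\delta$.
- Commodity $t_{k+1}$ can be made from one unit of $t_k$, at direct cost $\delta$.

Purchasing the decoys and using the chain gives prices $1$ for the decoys and $k\delta\le\tfrac12$ for $t_k$. These prices are dual feasible, hence optimal, and we may take $H=n$.

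An adversary first chooses $t_1$. In iteration $k$ it designates a lowest priced unassigned commodity as a decoy, and another unassigned commodity as $t_{k+1}$. Each department reports its cheapest activity among those determined so far.

Any activity determined later has direct cost $\delta$ and uses one unit of a commodity that was unassigned at the start of iteration $k$. It is therefore no cheaper than using the new decoy. Hence the reports are valid for every completion of the assignment.

If the procedure stops after fewer than $(n-1)/2$ iterations, some commodity is still unassigned. It may be made a decoy, with optimal price $1$, or the next member of the chain, with optimal price at most $\tfrac12$. The same output cannot be correct in both cases.

## 6. Some Extensions

Suppose that the system is finite and satisfies the assumptions of [19], namely strong feasibility and no free goods. An exactly optimal pure technology can then be obtained. Take $\varepsilon$ in Theorem 2 smaller than $\max_j(p_j/\pi_j^*-1)$ for every non-optimal productive pure technology. At the end, let every department choose its cheapest activity at the prices of the technology found. By Lemma 2 of [19] the resulting pure technology is productive. Its prices are no higher, so it is optimal.

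For rational data and a pure initial technology, Cramer's rule supplies values of $\log(1/\varepsilon)$, $\log\kappa$ and $\log H$ that are polynomial in $n$ and in the largest bit length of a coefficient. The number of iterations is then polynomial in these two quantities, whatever the number of activities.

A Markov decision process with $n$ states, discount factor $\gamma$ and costs in $[0,1]$ is a normalized system with $H=1/(1-\gamma)$. Technologies are randomized stationary policies. After costs are multiplied by $1-\gamma$, Theorem 1 gives a policy that is $\varepsilon$-optimal at every state in

$$O\Big(n^2\log\frac{2n}{(1-\gamma)\varepsilon}\Big)$$

iterations, for $0<\varepsilon\le1$. This includes infinite action sets for which an optimal policy exists.

The step sizes in (7) are only one possible choice. Lemma 4 holds for any positive levels with $\sum_j\lambda_jr_j(a^j)=1/(18n)$. The center may also insert any other change to a productive plan that lowers $C/\mu-\log\det S$, such as a longer step found by line search.

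The bounds proved here retain a logarithmic dependence on the data, so they are not strongly polynomial. It remains open whether a procedure whose plan holds only one activity per department can reduce the factor $n^2$ of Theorem 1 to the factor $n$ of Theorem 3.

## Appendix

### Some Facts on Productive Matrices

For a square matrix $P\ge0$, the following statements are equivalent.

(i) $(I-P)^{-1}$ exists and is non-negative.

(ii) There is a column vector $x\ge0$ with $(I-P)x>0$.

(iii) There is a row vector $v\ge0$ with $v>vP$.

The equivalence of (i) and (ii) is proved in Appendix 1 of [19]. Applying it to the transpose gives the equivalence with (iii). When these conditions hold, $v\ge c+vP$ implies $v\ge c(I-P)^{-1}$, on multiplying by the non-negative inverse.
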